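\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\done}{\hfill$\blacksquare$\par}
\allowdisplaybreaks

\title{\LARGE\bf The Exact Connectivity Condition for Distributed Average Tracking with Unknown Lipschitz Dynamics, Attained by One-bit Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much connectivity second-order agents need for distributed average tracking when the agents and the reference inputs share an unknown nonlinear term. The term vanishes at the origin and has Lipschitz constants $\rho_1,\rho_2>0$. The agents interact only through two-way contacts at discrete, asynchronous instants. Let $g(t)$ be the time needed for the contacts after $t$ to form a connected graph, and let $\lambda>0$ solve $\lambda^2=\rho_1+\rho_2\lambda$. We prove that a deterministic algorithm can guarantee asymptotic tracking of the average position and velocity if and only if $e^{\lambda t}g(t)\to0$. The condition is necessary even for messages of unlimited size, and it is sufficient with one bit in each direction per contact. Given an upper bound on the number of agents, a single algorithm works for every schedule that satisfies the condition. It needs no clock, identifiers, Lipschitz constants or bounds on the initial states. When $\omega=\limsup e^{\lambda t}g(t)$ is positive and finite, its worst-case steady-state error has the optimal order in $\omega$ up to a squared logarithm. Finally, a common clock and a known bound on $g$ can replace the bound on the number of agents.
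\end{abstract}

\section{INTRODUCTION}

In distributed average tracking, every agent of a network holds one time varying reference input, and all agents must follow the average of these inputs. The problem appears in sensor fusion, formation control and distributed optimization \cite{tutorial}. No agent can generate the target on its own, so the quality of tracking depends on how often the network brings fresh information to each agent.

Linear algorithms track slowly varying inputs with a bounded error \cite{freeman}, and they are exact for inputs with a suitable known model \cite{tutorial}. A non-smooth algorithm that is exact for all inputs with bounded derivatives is given in \cite{chen}. The high-order protocol of \cite{redcho} also recovers the derivatives of the average without special initialization. Its global finite-time convergence, under a known bound on a combination of derivatives of the inputs, was recently proved in \cite{chains}. Physical second-order agents with an unknown Lipschitz term, whose references may grow exponentially, are considered by Ghapani, Rahili and Ren \cite{source}. Heterogeneous agents and other Lipschitz-type systems are treated in \cite{hetero} and \cite{zhao}.

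However, these non-smooth designs exchange real numbers continuously over a connected graph. Event-triggered algorithms \cite{kia,george} transmit at discrete instants, but they send real numbers over links that are available on demand. Finite alphabets are well understood for constant inputs. One bit per step suffices on a fixed graph \cite{li}, and ternary messages suffice on varying graphs in which a fixed connected set of edges recurs regularly \cite{olshevsky}. One-bit computation in anonymous dynamic networks is studied in \cite{blanc}. For growing signals, \cite{huang} shows that an unstable leader with a known linear model can be followed over jointly connected graphs. To our knowledge, no necessary and sufficient connectivity condition has been published for the unknown dynamics of \cite{source}, even with real-valued messages.

In this paper, the dynamics and the goal of \cite{source} are kept, and its connectivity assumption is replaced with the weakest possible condition on a schedule of discrete two-way contacts. Links may appear in any order, at unrelated rates, and may stay idle for arbitrarily long. We design a one-bit filter and a control input that, given a bound on the number of agents, succeed on every schedule on which any deterministic algorithm succeeds. We also show that the algorithm of \cite{source} can miss the average (Remark~\ref{rem:counter}), and we reach the goal under the hypotheses of that paper with finitely many bits in each bounded time interval.

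Several ingredients are borrowed. The split into a filter and a controller, the damping in the filter, and the use of position plus velocity follow \cite{source}. Pairwise transfers of a fixed quantum come from quantized gossip \cite{kashyap}, and arguments based on gaps between sorted states appear in \cite{nedic}. Comparing states modulo a period is the idea of \cite{moniqua}, where an a priori bound on the disagreement rules out aliasing. No such bound is available here, so some transfers go in the wrong direction. The main technical step shows that, when all periods are interleaved at suitable frequencies, the correct transfers outweigh the wrong ones across the relevant cuts of the network.

{\it Notations:} $\mathbb{R}$ and $\mathbb{Z}$ are the real numbers and the integers, $\|\cdot\|_1$ is the $1$-norm, and $a_+=\max\{a,0\}$. A bar denotes the average over the agents, as in $\bar r=\frac1n\sum_i r_i$. Signals with jumps are right-continuous, and $p(t^-)$ is the left limit. We write $\Lambda(x)=x(1+|\ln x|)^2$ for $x>0$ and $\Lambda(0)=0$.

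\section{Problem Statement}

Consider $n\ge2$ agents with the dynamics
\begin{equation}\label{agent}
\dot x_i=v_i,\qquad \dot v_i=f(x_i,v_i,t)+u_i,
\end{equation}
where $x_i,v_i,u_i\in\mathbb{R}^d$ are the position, velocity and control input of agent $i\in V=\{1,\ldots,n\}$, and $f$ is unknown.

A \emph{schedule} assigns to each pair of agents, called a \emph{link}, a set of \emph{contact} instants in $(0,\infty)$, finitely many in each bounded interval. At a contact, the two ends send each other one message without delay or error. An agent can tell its own links apart. For an interval $J$, let $G(J)$ be the undirected graph on $V$ formed by the links that have a contact in $J$. The \emph{waiting time} of the schedule is
\[
g(t)=\inf\{h>0:\ G((t,t+h])\text{ is connected}\}\in(0,\infty].
\]
The infimum is attained when it is finite.

Disagreement will be measured by cuts. A \emph{cut} is a nonempty proper subset $S\subset V$. For $p\in\mathbb{R}^n$, define
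\begin{gather*}
F_S(p)=\sum_{i\in S}(p_i-\bar p),\qquad c_S=|S|(n-|S|),\\
\Phi(p)=\max_{\text{cuts }S}F_S(p)/c_S .
\end{gather*}
Given $U>0$, a cut $S$ is called \emph{tight} if $F_S(p)\ge(c_S-\frac12)U$.

\begin{lemma}\label{lem:cut}
Let $\Phi(p)\le U$ and let $S$ be a cut.
\begin{enumerate}
\item[(i)] $|p_i-\bar p|\le(n-1)U$ for all $i$.
\item[(ii)] If $S$ is tight and $\theta=\bar p+(n-2|S|)U$, then $p_i\ge\theta+U/2$ for $i\in S$, and $p_j\le\theta-U/2$ for $j\notin S$.
\item[(iii)] If $W$ is doubly stochastic with diagonal entries at least $\frac12$, then $F_S(Wp)\le\frac12(F_S(p)+c_SU)$.
\end{enumerate}
\end{lemma}

\emph{Proof}: The bound $F_{S'}\le c_{S'}U$ holds for every $S'\subseteq V$, including $\emptyset$ and $V$. Applying it to $\{i\}$ and $V\setminus\{i\}$ gives (i). For (ii),
\begin{align*}
p_i-\bar p&=F_S-F_{S\setminus\{i\}}\ge(n-2|S|+\tfrac12)U,\\
p_j-\bar p&=F_{S\cup\{j\}}-F_S\le(n-2|S|-\tfrac12)U.
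\end{align*}
For (iii), $2W-I$ is doubly stochastic, hence a convex combination of permutation matrices by Birkhoff's theorem. Thus $F_S((2W-I)p)\le c_SU$. \done

Agent $i$ measures its own state and its own reference input and reference velocity, which satisfy
\[
\dot r_i=v_i^r,\qquad \dot v_i^r=f(r_i,v_i^r,t).
\]
As in \cite{source}, the goal is
\begin{equation}\label{goal}
\mathcal{E}(t):=\max_i\big(\|x_i-\bar r\|_1+\|v_i-\bar v^r\|_1\big)\to0 .
\end{equation}

The lower bounds apply to all \emph{schemes}. A scheme is a deterministic rule by which each agent computes its input and its messages causally from its own measurements and the messages it has received. We require it to be well posed: the motion of any group of agents is uniquely determined by their initial states, their references, their incoming messages, and the values of $f$ along their trajectories. Memory and message size are unlimited. The designer of a scheme may know $n$, the schedule, the initial conditions and the Lipschitz constants, but not $f$.

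\subsection{Main Result}

In this subsection, a one-bit filter is built to estimate $\bar r+\bar v^r$, and a control input makes $x_i+v_i$ follow the estimate. The class of nonlinear terms is that of \cite{source}.

\begin{assumption}\label{lip}
The function $f$ is continuous, $f(0,0,t)=0$, and, for given $\rho_1,\rho_2>0$ and all arguments,
\[
\|f(x,v,t)-f(y,z,t)\|_1\le\rho_1\|x-y\|_1+\rho_2\|v-z\|_1 .
\]
\end{assumption}

Define
\[
\lambda=\frac{\rho_2+\sqrt{\rho_2^2+4\rho_1}}{2},\qquad
\omega=\limsup_{t\to\infty}e^{\lambda t}g(t),
\]
and $\mu=\lambda-\rho_2=\rho_1/\lambda$.

The algorithm has one parameter, an integer $N\ge n$. Let $k_0\ge2$ be the least integer with
\begin{equation}\label{k0}
\sum_{k\ge k_0}(1+k)^22^{-k}\le\frac1{16N^4},
\end{equation}
and let $Q=2^{k_0+6}N$. Then $Q=O(N^6)$.

For $\sigma\in\mathbb{Z}$, let $T_\sigma$ be the least power of two with $T_\sigma\ge4(1+|\sigma|)^2$. We fix pairwise disjoint residue classes $P_\sigma$ modulo $T_\sigma$ by taking the least free residue in the order $\sigma=0,1,-1,2,-2,\ldots$. A free residue always exists, because the earlier moduli divide $T_\sigma$ and $\sum_\sigma1/T_\sigma<1$.

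The filter of agent $i$ is
\begin{equation}\label{filter}
p_i=s_i+z_i,\qquad s_i=r_i+v_i^r,\qquad \dot z_i=-z_i,
\end{equation}
where $z_i(0)\in\mathbb{R}^d$ is arbitrary and $z_i$ jumps at the \emph{trades} defined next. The contacts of a link are assigned cyclically to the $d$ coordinates, and each coordinate is treated separately. We describe one coordinate, so $p_i$ and $z_i$ are scalars.

Both ends of a link count its contacts and group them into consecutively numbered \emph{sessions} of $2Q$ contacts. A session whose number lies in $P_\sigma$ has \emph{step} $\delta=2^\sigma$. The remaining sessions are idle. A session consists of $Q$ \emph{tests} $\ell=0,\ldots,Q-1$, each with two contacts. In test $\ell$, agent $i$ is
\begin{align*}
\text{\emph{high} if }\ &p_i(t^-)/\delta-\ell\in[1,Q/4]+Q\mathbb{Z},\\
\text{\emph{low} if }\ &p_i(t^-)/\delta-\ell\in[-Q/4,-1]+Q\mathbb{Z}.
\end{align*}
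The test proceeds as follows.
\begin{enumerate}
\item At the first contact, each end sends $1$ if it is high and $0$ otherwise.
\item At the second contact, an end whose first bit was $1$ sends $1$ if it is now high. An end whose first bit was $0$ sends $1$ if it is now low. Otherwise it sends $0$.
\item A trade occurs at the second contact if the first bits differ, both second bits are $1$, and the session has had no trade yet. The high end subtracts $\delta/N$ from its $z$, and the low end adds $\delta/N$ to its $z$.
\end{enumerate}
Simultaneous trades on different links are added. The control input is
\begin{equation}\label{control}
u_i=-v_i-\kappa_i(t)\,(x_i+v_i-p_i),
\end{equation}
where $\kappa_i(t)$ is the number of contacts of agent $i$ up to time $t$.

\begin{theorem}\label{thm:main}
Fix $\rho_1,\rho_2>0$ and any schedule.
\begin{enumerate}
\item[(a)] Let Assumption~\ref{lip} hold, $N\ge n$ and $\omega<\infty$. Under \eqref{filter} and \eqref{control}, for all initial values of $x_i,v_i,r_i,v_i^r,z_i$,
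\[
\limsup_{t\to\infty}\mathcal{E}(t)\le C\Lambda(\omega),
\]
where $C$ depends only on $N,d,\rho_1,\rho_2$ and the initial values of the references.
\item[(b)] For every scheme and every $\omega'\in(0,\omega)$, there are an $f$ satisfying Assumption~\ref{lip} and references with $\|r_i(0)\|_1\le1$, $\|v_i^r(0)\|_1\le\lambda$ such that
\[
\limsup_{t\to\infty}\mathcal{E}(t)\ge\frac{\rho_1\omega'}{32n}.
\]
\end{enumerate}
Consequently, some scheme achieves \eqref{goal} for all $f$ satisfying Assumption~\ref{lip} and all initial conditions if and only if $e^{\lambda t}g(t)\to0$. In that case \eqref{filter}--\eqref{control} achieves it for any $N\ge n$.
\end{theorem}

The proof uses two lemmas. The first concerns one coordinate of the filter. Trades preserve $\sum_iz_i$, so
\begin{equation}\label{mean}
\bar p(t)=\bar s(t)+e^{-t}\bar z(0).
\end{equation}
Let $w_i=\dot s_i+s_i-\bar p$ and $A(t)=\max_i|w_i(t)|$. By \eqref{mean}, $A$ does not depend on the trades. Between trades $\dot p_i=w_i-(p_i-\bar p)$. Writing $F_S(t)$ and $\Phi(t)$ for the values at $p(t)$, we get
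\begin{equation}\label{drift}
|\dot{\bar p}|\le A,\qquad \dot F_S\le2NA-F_S .
\end{equation}
Set
\[
\varepsilon=\frac1{16N^3},\qquad K(U)=8dN^2Q\,(5+|\log_2U|)^2 .
\]

\begin{lemma}\label{lem:block}
Let $N\ge n$, $U>0$ and $0\le a<b$. Suppose that
\[
\Phi(a)\le(1-\varepsilon)U,\qquad\int_a^bA\,dt\le\frac{\varepsilon U}{8N}.
\]
Then $\Phi<U$ on $[a,b]$. If, in addition, $(a,b]$ contains at least $K(U)$ disjoint intervals $J$ with $G(J)$ connected, then $\Phi(b)\le(1-2\varepsilon)U$.
\end{lemma}

\emph{Proof}: Choose $\delta=2^\sigma\in(U/16,U/8]$, and put $T=T_\sigma$, $\gamma=\delta/N$ and $\beta=1/(8N^4)$. Then
\begin{equation}\label{const}
N^2\beta\gamma\le\frac{\varepsilon U}4,\quad \gamma>\varepsilon N^2U,\quad K(U)\ge dN^2QT.
\end{equation}

\emph{Wrong trades.} At a trade with step $\delta'$, the value of the high end minus that of the low end lies in $\delta'([2,Q/2]+Q\mathbb{Z})$. Either this difference is at least $2\delta'$, and we call the trade \emph{correct}, or it is at most $-Q\delta'/2$, and we call the trade \emph{wrong}.

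Consider only trades at instants $t$ with $\Phi(t^-)\le U$. By Lemma~\ref{lem:cut}(i), all differences are then at most $2NU$. A wrong trade therefore has
\begin{equation}\label{small}
\delta'\le4NU/Q<2^{-k_0}\delta .
\end{equation}
For $k\ge0$, the number of sessions with step $2^{-k}\delta$ among $T$ consecutive sessions of a link is at most
\[
\max\{1,T_\sigma/T_{\sigma-k}\}\le2(1+k)^2,
\]
because $1+|\sigma|\le(1+k)(1+|\sigma-k|)$. Each session has at most one trade. By \eqref{k0} and \eqref{small}, the wrong trades in $T$ consecutive sessions of a link move a total amount of at most $\beta\gamma$.

\emph{Flow across a tight cut.} Let $a\le t_0\le t\le b$, and suppose that $\Phi\le U$ and $S$ is tight throughout $[t_0,t)$. Both properties then hold for the left limits at all contacts in $(t_0,t]$. Call a session \emph{complete} if all its contacts lie in $(t_0,t]$. Let $M$ be the number of complete sessions with step $\delta$ on the links between $S$ and $V\setminus S$. We claim that
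\begin{equation}\label{flow}
F_S(t)\le F_S(t_0)-\tfrac12M\gamma+\tfrac38\varepsilon U .
\end{equation}

By Lemma~\ref{lem:cut}(ii), every correct trade across the cut decreases $F_S$. By \eqref{drift}, the level $\theta=\bar p+(n-2|S|)U$ stays within $U/8$ of $\theta(a)$. Take an integer $\ell$ with $|\ell\delta-\theta(a)|\le U/8$. By Lemma~\ref{lem:cut}(i) and (ii), just before every contact in $(t_0,t]$ and for all $i\in S$, $j\notin S$,
\[
p_i-\ell\delta,\ \ \ell\delta-p_j\ \in\ [U/4,\,3NU]\subset[\delta,\,Q\delta/4].
\]
Hence, in each of the $M$ sessions, the end in $S$ is high and the other end is low at both contacts of test $\ell\bmod Q$. The session thus has a trade, in this test or an earlier one. The trade is correct by \eqref{small}, so it decreases $F_S$ by $\gamma$.

Suppose that a link across the cut has $m$ complete sessions with step $\delta$. It then has fewer than $(m+1)T$ complete sessions, and at most two further sessions meet $(t_0,t]$. All of them lie among $(m+2)T$ consecutive sessions. The trades of this link therefore change $F_S$ by at most
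\[
-m\gamma+(m+2)\beta\gamma\le-\tfrac12m\gamma+2\beta\gamma .
\]
At most $N^2/4$ links cross the cut, so the terms $2\beta\gamma$ sum to at most $\varepsilon U/8$ by \eqref{const}. Trades on the other links do not change $F_S$. Since $F_S>0$ for a tight cut, \eqref{drift} shows that the continuous motion adds at most $\varepsilon U/4$. This proves \eqref{flow}.

\emph{Invariance.} Let $t\in(a,b]$ be such that $\Phi\le U$ on $[a,t)$, and fix a cut $S$. Let $t_0\in[a,t]$ be the least time such that $S$ is tight on $[t_0,t)$. It exists by right-continuity, and it may equal $t$. If $t_0=a$, then \eqref{flow} gives
\begin{equation}\label{case1}
F_S(t)\le(1-\varepsilon)c_SU-\tfrac12M\gamma+\tfrac12\varepsilon U<c_SU .
\end{equation}

If $t_0>a$, then $F_S(t_0^-)\le(c_S-\frac12)U$. A correct trade moves a fraction at most $1/(2N)$ of the difference between its ends. Hence the correct trades at $t_0$ together map $p(t_0^-)$ to $Wp(t_0^-)$, with $W$ as in Lemma~\ref{lem:cut}(iii). The wrong trades at $t_0$ add at most $N^2\beta\gamma/4\le\varepsilon U/16$ to $F_S$. Thus $F_S(t_0)\le(c_S-\frac14+\frac\varepsilon{16})U$, and \eqref{flow} gives
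\begin{equation}\label{case2}
F_S(t)\le(c_S-\tfrac14+\tfrac\varepsilon2)U\le(1-2\varepsilon)c_SU,
\end{equation}
where we used $\varepsilon(2c_S+\frac12)\le\varepsilon N^2\le\frac14$.

As $S$ was arbitrary, $\Phi(t)<U$. If $\Phi\ge U$ somewhere on $[a,b]$, right-continuity would give a first such time, which is a contradiction. This proves the first assertion.

\emph{Contraction.} Take $t=b$ above. By \eqref{case2}, only the cuts with $t_0=a$ remain. Each interval with a connected graph contains a contact across $S$. By \eqref{const}, some link across $S$ has at least $4dQT$ contacts in $(a,b]$. At least $4QT$ of them belong to our coordinate, and these contain $T$ consecutive complete sessions. Hence $M\ge1$. Since $\gamma>\varepsilon N^2U$ and $c_S+\frac12\le N^2/2$, \eqref{case1} yields $F_S(b)\le(1-2\varepsilon)c_SU$. \done

The second lemma hides changes of one reference from a part of the network. It does not use the schedule, so it also covers schemes that choose their own transmission times.

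\begin{lemma}\label{lem:adv}
Let $S$ be a cut and $\omega'>0$. Let $J_k=(a_k,a_k+h_k)$, $k\ge1$, be successive disjoint intervals in $(0,\infty)$ with $a_k\to\infty$, and let $\eta_k\in(0,1]$ satisfy
\[
\sum_k\eta_kh_k\le1/\lambda,\qquad \eta_kh_ke^{\lambda a_k}\ge\omega' .
\]
Put $c=\rho_1\omega'/(32n)$. For every scheme there are an $f$ satisfying Assumption~\ref{lip} and references with $\|r_i(0)\|_1\le1$, $\|v_i^r(0)\|_1\le\lambda$ such that either $\limsup\mathcal{E}\ge c$, or a message leaves $S$ during $J_k$ for all large $k$.
\end{lemma}

\emph{Proof}: We use the first coordinate only and set the other components of $f$ and of the references to zero. For a continuous function $\eta:[0,\infty)\to[0,1]$, let $R$ solve
\[
\ddot R=\rho_1(1-\eta/4)R+\rho_2\dot R,\qquad R(0)=1,\quad\dot R(0)=\lambda,
\]
and define
\[
f(x,v,t)=\rho_1x+\rho_2v-\rho_1\eta(t)\big(x-\tfrac34R(t)\big)_+ .
\]
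Then $R,\dot R>0$ and Assumption~\ref{lip} holds. Both $R$ and $0$ are reference trajectories of $f$. We give the reference $R$ to one agent in $S$ and the reference $0$ to all others, so $\bar r=R/n$.

The function $\eta$ will vanish outside the intervals $J_k$. On $J_k$ it will be either $0$ or $\eta_k\sin^2(\pi(t-a_k)/h_k)$. For any such choices, $Y=\dot R+\mu R$ satisfies
\[
\dot Y=\lambda Y-\rho_1\eta R/4\ge\lambda(1-\eta/4)Y .
\]
Hence $Y\ge(\lambda+\mu)e^{\lambda t}/2$, and integrating $\dot R=-\mu R+Y$ gives $R\ge e^{\lambda t}/2$.

Choose $0$ on the finitely many $J_k$ with $e^{\lambda a_k}<8c$. For a later $k$, suppose that $\eta$ is fixed up to $a_k$. Call a choice on $J_k$ \emph{quiet} if no message leaves $S$ during $J_k$ and $\mathcal{E}<c$ on the closure of $J_k$. We show that the two choices cannot both be quiet.

Under a quiet choice, every agent has $x_j<R/2+c\le\frac34R$ on $J_k$, and in this region $f=\rho_1x+\rho_2v$. If both choices were quiet, the agents outside $S$ would have the same past, references and dynamics in the two runs, and no incoming messages. They would therefore have the same velocities at $a_k+h_k$.

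Now let $\Delta=R^0-R^1$, where $R^0$ and $R^1$ belong to the zero and the nonzero choice. Then $\Delta(a_k)=\dot\Delta(a_k)=0$ and
\[
\ddot\Delta=\rho_1\Delta+\rho_2\dot\Delta+\rho_1\eta R^1/4 .
\]
Thus $\Delta,\dot\Delta\ge0$ on $J_k$, and
\[
\dot\Delta(a_k+h_k)\ge\rho_1\eta_kh_ke^{\lambda a_k}/16\ge2nc .
\]
The two values of $\bar v^r(a_k+h_k)$ differ by at least $2c$, which contradicts $\mathcal{E}<c$ in both runs.

We select a choice that is not quiet on each of these intervals in turn. By causality, later choices do not affect earlier intervals. If $\limsup\mathcal{E}<c$ in the resulting run, a message must leave $S$ during $J_k$ for all large $k$. \done

\emph{Proof of Theorem~\ref{thm:main}}: There are three steps. The first two bound the errors of the filters and of the agents, and the third proves the lower bound.

\emph{Step 1.} By Assumption~\ref{lip}, $Y_i=\|v_i^r\|_1+\mu\|r_i\|_1$ satisfies $\dot Y_i\le\lambda Y_i$ almost everywhere. So $r_i$, $v_i^r$ and $\dot v_i^r$ are $O(e^{\lambda t})$. By \eqref{mean}, $A(t)\le C_0e^{\lambda t}$ for large $t$, where $C_0>0$ depends only on $\rho_1,\rho_2$ and the initial references.

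Let $\omega<\infty$. Then $g$ is finite and $g(t)\to0$. Define \emph{windows} $(\tau_k,\tau_{k+1}]$ by $\tau_0=0$ and $\tau_{k+1}=\tau_k+g(\tau_k)$. Every window has a connected graph, and so $\tau_k\to\infty$. Fix $\omega'>\omega$. The integral of $A$ over every sufficiently late window is at most $\alpha=C_0\omega'$. Put
\begin{equation}\label{ustar}
\chi=2^{11}dN^6Q\alpha,\qquad U_*=16\chi\,(5+|\log_2\chi|)^2 .
\end{equation}
If $U=\chi y\ge U_*$, then $y\ge400$, and hence
\begin{align*}
(5+|\log_2U|)^2&\le2(5+|\log_2\chi|)^2+2(\log_2y)^2\\
&\le y/8+y/2\le U/\chi .
\end{align*}
Since $\lceil K(U)\rceil\le2K(U)$, it follows that
\begin{equation}\label{fit}
\lceil K(U)\rceil\,\alpha\le\frac{\varepsilon U}{8N}\qquad\text{for all }U\ge U_* .
\end{equation}

Starting at a late $\tau_k$, define
\begin{equation}\label{iter}
\begin{aligned}
U_0&=\max\{U_*,2\Phi(\tau_k)\},\\
U_{l+1}&=\max\{U_*,(1-\varepsilon)U_l\},
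\end{aligned}
\end{equation}
and let block $l$ consist of the next $\lceil K(U_l)\rceil$ windows. By \eqref{fit}, Lemma~\ref{lem:block} and induction, $\Phi<U_l$ on block $l$, and $\Phi\le(1-2\varepsilon)U_l\le(1-\varepsilon)U_{l+1}$ at its end. Since $U_l=U_*$ for large $l$, we have $\limsup\Phi\le U_*$.

Let $\omega'\downarrow\omega$, apply Lemma~\ref{lem:cut}(i) and \eqref{mean}, and sum over the coordinates. This gives
\begin{equation}\label{est}
\limsup_{t\to\infty}\|p_i-\bar s\|_1\le C_1\Lambda(\omega),
\end{equation}
where $C_1$ depends only on $N$, $d$ and $C_0$.

\emph{Step 2.} On bounded time intervals, the closed loop \eqref{agent}, \eqref{control} is globally Lipschitz in $(x_i,v_i)$ and piecewise continuous in $t$. It therefore has a unique solution on $[0,\infty)$.

Every window contains a contact of agent $i$. For $\omega'>\omega$ and large $t$, the windows that meet $[t-1,t]$ have length at most $\omega'e^{-\lambda(t-2)}$. Thus $\kappa_i(t)\ge e^{\lambda(t-2)}/\omega'-2$, so that
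\begin{equation}\label{gain}
\kappa_i\to\infty,\qquad\limsup_{t\to\infty}e^{\lambda t}/\kappa_i(t)\le e^{2\lambda}\omega .
\end{equation}

Let $\xi=x_i-\bar r$ and $\zeta=x_i+v_i-\bar s$. Then
\begin{align*}
\dot\xi&=-\xi+\zeta,\\
\dot\zeta&=-\kappa_i\zeta+\kappa_i(p_i-\bar s)+f(x_i,v_i,t)-\dot{\bar s}.
\end{align*}
Consider the Lyapunov function $L=\max\{\|\xi\|_1,2\|\zeta\|_1\}$, and put $\rho=\rho_1+\rho_2$. Since $v_i-\bar v^r=\zeta-\xi$,
\[
\|f(x_i,v_i,t)-\dot{\bar s}\|_1\le C_2e^{\lambda t}+\tfrac32\rho L,
\]
where $C_2$ depends only on $\rho_1,\rho_2$ and the initial references. Fix $q>C_1\Lambda(\omega)+C_2e^{2\lambda}\omega$. By \eqref{est} and \eqref{gain}, for large $t$,
\[
\|p_i-\bar s\|_1+C_2e^{\lambda t}/\kappa_i\le q,\qquad\kappa_i\ge1+6\rho .
\]
At almost every such $t$ with $L\ge4q$, there are two cases. If $L=\|\xi\|_1$, then $\dot L\le-L+\|\zeta\|_1\le-L/2$. If $L=2\|\zeta\|_1$, then
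\[
\dot L\le-\kappa_iL+2\kappa_iq+3\rho L\le-L/2 .
\]
Hence $\limsup L\le4q$. Since $\|\xi\|_1+\|\zeta-\xi\|_1\le\frac52L$, we obtain $\limsup\mathcal{E}\le10q$. Taking the infimum over $q$ and using $\omega\le\Lambda(\omega)$ proves (a).

\emph{Step 3.} Let $0<\omega'<\omega$. There are times $a_k\to\infty$ with $g(a_k)>h_k:=\omega'e^{-\lambda a_k}$. For each $k$, some cut is crossed by no contact in $J_k=(a_k,a_k+h_k)$. After passing to a subsequence, this cut $S$ is the same for all $k$, the intervals are disjoint, and $\sum_kh_k\le1/\lambda$. Apply Lemma~\ref{lem:adv} with $\eta_k=1$. No message can leave $S$ during $J_k$, so the first alternative of the lemma holds. This proves (b). \done

\begin{remark}\label{rem:counter}
It matters that trades preserve $\sum_iz_i$. The filter in the main theorem of \cite{source} has outputs $p_i=r_i+z_i$ and dynamics
\[
\ddot z_i=-\kappa z_i-\kappa\dot z_i-\alpha\psi_i\,\mathrm{sgn}\sum_ja_{ij}(p_i+\dot p_i-p_j-\dot p_j),
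\]
with adjacency weights $a_{ij}$, constants $\kappa,\alpha,\gamma>0$, and $\psi_i=\|r_i\|_1+\|v_i^r\|_1+\gamma$. Take two adjacent scalar agents with $f=0$, $r_1=0$ and $r_2=1$. The two signum terms are opposite. Hence $Z=z_1/\gamma+z_2/(1+\gamma)$ satisfies $\ddot Z=-\kappa Z-\kappa\dot Z$ along every Filippov solution, and $Z\to0$. The controller of \cite{source} gives $x_i-p_i\to0$. So \eqref{goal} would require $z_1\to\frac12$ and $z_2\to-\frac12$, that is, $Z\to1/(2\gamma(1+\gamma))\ne0$. That theorem therefore fails as stated. Its proof treats the signum term as an input that vanishes together with its argument.
\end{remark}

\subsection{Discussion}

The design in \cite{source} uses $\rho_1,\rho_2$ but no bound on $n$. This bound can be removed here if the agents share a clock and know how quickly $e^{\lambda t}g(t)$ decays. We also show that event triggering cannot reduce the exponent $\lambda$.

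\begin{theorem}\label{thm:second}
(a) Let Assumption~\ref{lip} hold. Let $\omega_m\to0$ be such that $\sup_{t\ge m}e^{\lambda t}g(t)\le\omega_m$ for all large integers $m$. Choose integers $N_m\in[2,m+2]$ with $N_m\to\infty$ and $N_m^{12}\omega_m\to0$. On each interval $(m,m+1]$, restart the sessions and use $N=N_m$, without resetting $z_i$ or $\kappa_i$. Then \eqref{filter}--\eqref{control} achieves \eqref{goal} for every $n$ and all initial conditions.

(b) Suppose that a scheme which chooses its own transmission times achieves \eqref{goal} for all $f$ satisfying Assumption~\ref{lip} and all initial conditions. Then, in some such instance, agent $1$ transmits at least $e^{\lambda m}/m^2$ times in $(m,m+1)$ for all large $m$.
\end{theorem}

\emph{Proof}: (a) Fix a coordinate and let $m$ be large, so that $N_m\ge n$. Apply the first assertion of Lemma~\ref{lem:block} on $[m,m+1]$ with
\[
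U=\max\{2\Phi(m),\,128N_m^4C_0e^{\lambda(m+1)}\}.
\]
It gives $\Phi(m+1)<U$, and hence $\Phi(m)\le e^{O(m)}$.

Now construct windows starting from $m$. Each has length at most $e^{-\lambda m}$, and the integral of $A$ over each is at most $\alpha=2C_0\omega_m$. Let $b_m$ be the larger of $1/m$ and the value $U_*$ in \eqref{ustar} for this $\alpha$ and $N=N_m$. Since $N^6Q=O(N^{12})$, we have $b_m\to0$.

Run the iteration \eqref{iter} from time $m$ with $b_m$ in place of $U_*$. All $U_l$ lie between $1/m$ and $e^{O(m)}$. So $U_l$ reaches $b_m$ after $O(m^4)$ blocks, each with $O(m^{10})$ windows. For large $m$, this takes time $O(m^{14}e^{-\lambda m})<1$. Continue until $m+1$, using only the first assertion of Lemma~\ref{lem:block} on the last, truncated block. We obtain $\Phi(m+1)\le b_m$ and $\Phi\le\max\{b_m,2\Phi(m)\}$ on $[m,m+1]$. Therefore $\Phi\to0$ and $p_i-\bar s\to0$. Step 2 above, with $\omega=0$, gives \eqref{goal}.

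(b) For $m\ge m_0$, divide $(m,m+1)$ into $\lceil e^{\lambda m}/m^2\rceil$ equal open intervals, and give each of them the weight $\eta_k=1/m^2$. If $m_0$ is large, the hypotheses of Lemma~\ref{lem:adv} hold with $S=\{1\}$ and $\omega'=\frac12$. Since $\mathcal{E}\to0$, agent $1$ transmits in all but finitely many of these intervals. \done

\begin{remark}
On the fixed connected graph of \cite{source}, let every edge have $\lceil(m+1)e^{\lambda m}\rceil$ equally spaced contacts in $(m,m+1]$, the last one at $m+1$. Theorem~\ref{thm:second}(a) applies with $\omega_m=e^\lambda/(m+1)$ and $N_m=2+\lfloor\ln(m+1)\rfloor$. Thus \eqref{goal} is achieved under the hypotheses of \cite{source}, by agents that know only $\rho_1$, $\rho_2$ and the time. Each link carries $O(me^{\lambda m})$ bits in $(m,m+1]$. By Theorem~\ref{thm:second}(b), this is optimal in the worst case up to a factor polynomial in $m$.
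\end{remark}

\begin{remark}
Apart from well-posedness, Steps 1 and 2 use only the growth of $f$. Theorem~\ref{thm:main}(a) therefore remains valid if every agent and every reference has its own nonlinear term satisfying Assumption~\ref{lip}, plus a bounded continuous disturbance. The constant $C$ then also depends on the bound of the disturbance.

The algorithm also adapts to slower references. If $r_i$ and $v_i^r$ are $O(e^{\lambda't})$ with $0\le\lambda'<\lambda$, the same steps apply with $\lambda'$ in place of $\lambda$, and $C$ depends on this growth bound. For $\lambda'=0$, \eqref{gain} follows directly from $\kappa_i\to\infty$. Thus bounded references are tracked with steady-state error $O(\Lambda(h))$ when $\limsup g=h<\infty$, and asymptotically exactly when $g\to0$.
\end{remark}

\section{CONCLUSIONS}

This paper characterized the schedules of two-way contacts that allow deterministic distributed average tracking for second-order agents with unknown Lipschitz dynamics. The condition is $e^{\lambda t}g(t)\to0$, and it is the same for one-bit messages as for unlimited ones. Given a bound on the number of agents, one clock-free algorithm succeeds on all these schedules, and its steady-state error is optimal in $\omega$ up to a squared logarithm. The algorithm assumes error-free contacts and uses an increasing control gain. Its sessions have length polynomial in $N$, with large constants that we have not optimized. It remains open whether the logarithmic factor is necessary, and whether one algorithm can dispense with both the bound on $n$ and the bound on $g$.

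\end{document}
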